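# The Cost of Range in Argument Reduction with a Fused-Multiply-Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** In precision $p$, the argument reduction of Boldo, Daumas and Li stops at arguments of about $2^p$. We determine how many fused-multiply-adds it takes to reach $2^E$ without tests, indexed tables or access to the exponent field. The arithmetic is binary, rounded to nearest, and free of underflow and overflow. For their $(p-2)$-bit constant, an exact reduction takes $\Theta(\log(E/p))$ instructions, and the lower bound holds even with divisions and tests. For a real constant and an absolute error $2^{-\alpha p}$ with $\alpha>0$ fixed, $(3/5+\varepsilon)E/p+O(1)$ instructions suffice in large precisions. The factor $3/5$ is optimal for almost every constant when $p$ is large compared with $E/p$ and the stored numbers have exponents at most $2^{\sqrt p}$ in magnitude. The construction uses rounding errors to store nearly five words in every three instructions.

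**Keywords:** Argument reduction, `fma`, lower bound, straight-line program.

## I. Introduction

The evaluation of a periodic function starts by replacing its argument $x$ with a small number $x-zC$, where $C$ is a constant and $z$ an integer. Scaling by a power of 2, we take $1<C<2$. Following Cody and Waite [1], one approximates $C$ by a floating point number (FPN) $C_1$. Boldo, Daumas and Li [2], [3] proved that if $C_1$ has $p-2$ bits, then three instructions of the fused-multiply-add (`fma`) type produce $z$ and the exact value of $x-zC_1$. They single out one serious hypothesis: the quotient must stay below about $2^{p-2}$. We ask what it costs to lift this hypothesis with the same kind of instructions.

Large arguments are usually handled by other means. The method of Payne and Hanek [4] reads the exponent of $x$ and uses it to address a table of bits of $1/C$. Its branch-free floating point versions [5], [6] do the same. Lower bounds are known for programs made of additions [7], but we know of none that relates the length of an `fma` program to the range it reduces.

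A *program* is a sequence of instructions $\circ(\pm y_1y_2\pm y_3)$, where $\circ$ rounds to nearest. Each operand is either a precomputed FPN or a *variable*, meaning the input $x$ or an earlier result. Additions and multiplications are special cases, so all the reduction algorithms of [3] are programs. A fixed number $d$ of the results are outputs. The program *reduces modulo $C$ up to $2^E$ with error $\eta$* if, for every FPN $x$ with $|x|\le 2^E$, the exact sum $v$ of its outputs satisfies
$$|v|\le 2\quad\text{and}\quad |v-(x-zC)|\le\eta\ \text{ for some integer } z. \tag{1}$$

Let $E=kp$. Repeating the step of [3] reduces exactly modulo $C_1$ in about $3k$ instructions. We show that $11\log_2k+O(1)$ suffice and that $\log_2k-3$ are necessary.

A typical real constant is exponentially more expensive, because the program has to contain $k$ words of $1/C$. Selecting among stored words costs one instruction per word. On the other hand, an instruction with a variable operand holds at most two constants. This suggests a cost between $k/2$ and $k$. We prove that it is
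$$\left(\tfrac35+o(1)\right)k$$
for almost every $C$. Here the error is $2^{-\alpha p}$, the numbers $d>\alpha>0$ are fixed, $p$ tends to infinity before $k$, and the constants have exponents at most $2^{\sqrt p}$ in magnitude. The upper bound holds for every $C$.

Section II collects the building blocks. Section III treats the exact remainder. Section IV proves the lower bound with factor $3/5$, and Section V attains it. Section VI concludes.

**Notation.** FPNs are binary, with $p\ge10$ bits and an unbounded exponent range. Ties are rounded to even. We use $|\circ(y)-y|\le2^{-p}\min(|y|,|\circ(y)|)$ and, for a nonzero FPN, $2^{-p}|y|<\operatorname{ulp}(y)\le2^{1-p}|y|$. Fast2Mult returns a rounded product and its exact error in two instructions. The distance from $y$ to the nearest integer is $\|y\|$. Implied constants may depend on parameters declared fixed, but never on $p$ or $C$.

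## II. Rounding and Selection Theorems

Let $g$ be a power of 2 and $\sigma=3\cdot2^{p-2}g$. Let $y$ be a FPN or an exact product of two FPNs, with $|y|\le2^{p-2}g$. The FPNs in $[2^{p-1}g,2^pg]$ are the multiples of $g$ in that interval. Hence the two instructions
$$[y]_g=\circ(\circ(y+\sigma)-\sigma) \tag{2}$$
return a multiple of $g$ nearest to $y$. We recall the first reduction step, without its underflow conditions.

**Theorem 1 ([3, Theorem 5]).** *Assume*

- *$x$ and $R>0$ are FPNs, and $j$ is an integer,*
- *$C_1$ is $1/R$ rounded to nearest on $p-2$ bits, and is not a power of 2,*
- *$|xR|\le(2^{p-2}-1)2^j$ and $z=[xR]_{2^j}$.*

*Then $x-zC_1$ is a FPN.*

The next statement provides a substitute for comparisons.

**Theorem 2.** *For each integer $e$, four instructions compute from any FPN $x$ a value $\theta_e(x)\in\{0,1\}$ that is $1$ if $|x|\le2^e$ and $0$ if $|x|\ge2^{e+5}$. Moreover, $O(1)$ instructions compute a FPN $\operatorname{frac}(x)\in[-\frac12,\frac12]$ congruent to $x$ modulo 1.*

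*Proof.* Put
$$T=2^{e+3-p},\qquad y=\circ(\circ(x+T)-x),\qquad \theta_e(x)=\left[\tfrac{11}{16T}\,y\right]_1 .$$
Since $x$ is a FPN, the error in rounding $x+T$ is at most $T$. So $0\le y\le2T$ and $\theta_e(x)\in\{0,1\}$. If $|x|\le2^e$, this error is at most $T/4$, so $y\ge3T/4$ and $\theta_e(x)=1$. If $|x|\ge2^{e+5}$, the neighbors of $x$ are at least $4T$ away, so $y=0$.

A FPN exceeding $2^p$ in magnitude is an integer. Thus $x\,\theta_p(x)$ is congruent to $x$ modulo 1 and has magnitude below $2^{p+5}$. Using (2), subtract from it the nearest multiple of $2^7$, and then subtract the nearest integer. Both subtractions are exact: the result is a multiple of the ulp of the first operand and is no larger in magnitude. ∎

Suppose that one of the variables $\chi_1,\dots,\chi_N$ is 1 and the others are 0. Then $N$ instructions compute $\sum\chi_iy_i$ exactly. We call this a *selection*.

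We also need the principle of Payne and Hanek [4]. Fix $\alpha>0$ and integers $m,H\ge1$, and put $H_0=\lceil2m(\alpha+1)\rceil$. For an integer $\ell$ with $p/(2m)\le\ell\le p$, write
$$1/C=\sum_j\delta_j2^{-j\ell},$$
with integer digits $0\le\delta_j<2^\ell$ and $\delta_j=0$ for $j\le0$. *Page* $P\ge0$ is the list of digits $\delta_{PH+i}$ with $-H_0<i\le H+H_0$. It *serves* $x$ if $|x|\le2^{(P+1)H\ell+5}$ and either $P=0$ or $|x|>2^{PH\ell}$.

**Theorem 3.** *Fix an integer $d>\alpha$ and let $p$ be large. There is a program of $O(1)$ instructions, independent of $P$, with the following property. Given $x$, a page $P$ serving $x$, and $2^{-PH\ell}$, it returns $d$ FPNs satisfying (1) with $\eta=2^{-\alpha p}$.*

*Proof.* If $P>0$, then $x$ is a multiple of $2^{PH\ell-p}$. Since $H_0\ell\ge(\alpha+1)p$, the digits before the page contribute an integer to $x/C$. If $P=0$, they vanish. The digits after the page contribute at most $2^{5-(\alpha+1)p}$.

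Each remaining term $(x2^{-PH\ell})(\delta_{PH+i}2^{-i\ell})$ is split by Fast2Mult, and frac is applied to both parts. This leaves $O(1)$ FPNs in $[-\frac12,\frac12]$. We add them in fixed point with $\lceil(\alpha+1)p\rceil$ fractional bits, subtract the nearest integer, and multiply by $C$ in the same format. The error so far is $O(2^{-(\alpha+1)p})$. We then keep $\lceil\alpha p\rceil+1$ fractional bits. The result has $\alpha p+O(1)$ bits and can be regrouped into $d$ FPNs.

These fixed point operations take $O(1)$ instructions by the schoolbook methods. A number is held as $O(1)$ signed pieces of at most $p/4$ bits, so sums of products of aligned pieces are exact. Operation (2) cuts numbers into pieces and propagates carries. ∎

## III. About the Exact Remainder

Let $C_1\in(1,2)$ have $p-2$ bits. For the construction we change units by a factor $2^{p-3}$, so that $C_1$ becomes an integer $M$ with $2^{p-3}<M<2^{p-2}$. This only rescales constants and costs no instruction.

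One reduction step removes $p-2$ binades from the range. The following algorithm removes about half of the binades, however many there are. For $e\ge1$, choose an integer $c\equiv2^e\pmod M$ with $|c|\le M/2$, and put $\rho=\circ(c/M)$. As $M$ is not a power of 2, we have $c\ne0$ and $2^{2-p}\le|\rho|\le\frac12$.

**Algorithm III.1 (Fold by $e$ binades, 11 instructions).**
$$\begin{aligned}
s&=\theta_{e+2p-3}(x),\\
y&=\circ(x-sx),\\
(h,l)&=\text{Fast2Mult}(y,\,c2^{-e}),\\
q&=\circ(y\cdot\rho2^{-e}),\\
r&=\circ(\circ(h-qM)+l),\\
x'&=\circ(sx+r).
\end{aligned}$$

The middle lines adapt the `fma` modular product of [8]. Reducing powers of 2 modulo $M$ is also a familiar device when the exponent is available as an integer.

**Theorem 4.** *Assume*

- *$C_1\in(1,2)$ is a $(p-2)$-bit FPN,*
- *$L\ge0$ is an integer and $E\le p+5+2^L(2p-12)$.*

*Then a program with $11L+9$ instructions and one output reduces modulo $C_1$ up to $2^E$ with no error.*

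*Proof.* Put $B=2p+2$. We first show that if $|x|\le2^{B+2e}$, the fold returns $x'\equiv x\pmod M$ with $|x'|\le2^{B+e}$. If $s=1$, then $x'=x$ and the bound follows from Theorem 2.

If $s=0$, put $X=x2^{-e}$, so that $|X|>2^{2p-3}$. Then $2^{p-1}\le|q|\le|X|$, and $\mu=\operatorname{ulp}(q)$ is an integer dividing $X$, $q$, $h$ and $l$. We have
$$|Xc/M-q|\le2^{-p}|X\rho|+\mu/2\le3\mu/2,\qquad |l|\le2^{-p}|Xc|\le2M\mu .$$
So $h-qM$ and $Xc-qM$ are multiples of $\mu$ of magnitude below $4M\mu<2^p\mu$. Both are therefore computed exactly. Hence $x'=Xc-qM\equiv x\pmod M$, and $|x'|<2^{p-1}\mu\le|X|\le2^{B+e}$.

Let $e_0=2p-12$. In the new units the input is at most $2^{B+2^Le_0}$. Folding with $e=2^{L-1}e_0,\dots,2e_0,e_0$ leaves $|x|\le2^{4p-10}$.

Now let $R=\circ(1/M)$. Since $|1/R-M|\le\frac14$, Theorem 1 applies to the constant $M$. If $|xR|\le\frac34 2^{j+p-2}$, its step is exact and gives
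$$|(x-zM)R|\le|xR-z|+|z|\,|1-MR|\le\tfrac34 2^j .$$
We start with $|xR|\le2^{3p-7}$. The three steps $j=2(p-2),\ p-2,\ 0$ therefore finish the reduction in nine instructions. ∎

For the precisions and ranges of the usual formats, the counts are as follows.

| Format | $p$ | $E$ | Repeated step, $3\lceil E/(p-2)\rceil$ | Theorem 4 |
|---|---|---|---|---|
| Double | 53 | 1024 | 63 | 53 |
| Double extended | 64 | 16384 | 795 | 97 |
| Quad | 113 | 16384 | 444 | 86 |

The logarithm cannot be removed, even with a larger instruction set. An *extended program* may also divide FPNs, round to an integer, and branch on a comparison. Its cost is the length of its longest execution path.

**Theorem 5.** *Assume*

- *$E\ge1$ is an integer, and the first $E+2$ fractional bits of $1/C$ contain no run of $p+1$ equal bits,*
- *an extended program of cost $n$, with one output, reduces modulo $C$ up to $2^E$ with error $1/16$.*

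*Then $E<(5p+3)2^n$. In particular, $n>\log_2(E/p)-3$.*

The first hypothesis holds for every FPN $C\in(1,2)$. Indeed, $1/C$ then has an odd denominator between 3 and $2^p$, so $\|2^e/C\|>2^{-p}$ for all $e\ge0$.

*Proof.* We run the program on $x=2^e$ for $0\le e\le E$. Call a function $e\mapsto y2^{je}$, with $y$ a FPN and $j$ an integer, a *monomial* of degree $j$.

Consider an interval of values of $e$ on which the path so far is the same and all variables are monomials. We claim that the next instruction preserves this property on at most two subintervals, after deleting a block of at most $3p+1$ consecutive values.

A rounded quotient of monomials is a monomial, because rounding commutes with scaling by 2. The difference of two distinct monomials vanishes or changes sign at most once, which settles comparisons. When a nonconstant monomial is rounded to an integer, we delete the values where its magnitude lies in $(\frac14,2^p)$. The result is constant on one side and unchanged on the other.

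For $\circ(\pm y_1y_2\pm y_3)$, there is nothing to do if one term is zero or the two terms have equal degrees. Otherwise we delete the at most $3p+1$ values where
$$2^{-2p}<|y_3/(y_1y_2)|\le2^{p+1}.$$
Where the ratio is larger, the result is $\pm y_3$. Where it is smaller, write $|y_1y_2|=Ng$, with $N$ a fixed integer in $[2^{2p-2},2^{2p})$ and $g$ a power of 2 depending on $e$. Then $|y_3|<g$, and the nearby FPNs and midpoints are multiples of $g$. Replacing $|y_3|$ by $g/2$ does not change the result and brings us back to equal degrees. This proves the claim.

At the end there are at most $2^n$ intervals on which the output $v$ is a monomial, and fewer than $2^n$ deleted blocks. Call $e$ a *switch* if bits $e+1$ and $e+2$ of $1/C$ differ. At a switch $\|2^e/C\|\ge\frac14$, so $\frac3{16}\le|v|\le2$. A nonconstant monomial meets this range for at most four consecutive values of $e$. If $v$ is the same at $e$ and $e+1$, then $\|2^e/C\|\le\frac18$. So in an interval with constant output, only the last point can be a switch.

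The switches are thus covered by fewer than $2^{n+1}$ blocks, of total length at most $(3p+5)2^n$. These blocks leave at most $2^{n+1}$ gaps, each of length at most $p-1$ by the first hypothesis. Hence $E+1\le(5p+3)2^n$. ∎

For extended programs, with $p$ large and $E\ge p$, this bound is sharp up to an additive constant. Take $m=H=d=1$, $\ell=p$ and $\alpha=\frac12$ in Theorem 3, and find the page by binary search. The cost is $\log_2(E/p)+O(1)$ for every $C$.

## IV. Main Lower Bound

We return to programs without tests. The argument counts programs, as Shannon did for circuits [9], and discards redundant parameters, as in the Motzkin–Belaga bounds for polynomial evaluation [10]. The difficulty is that a parameter which is redundant in exact arithmetic may still be visible through rounding errors.

Fix $n$, $d$ and $T$, and test inputs $x_0,\dots,x_T$. Assume that these inputs and all nonzero constants have exponents at most $2^{\sqrt p}$ in magnitude. Every nonzero result then has exponent $O(2^{\sqrt p})$. So each FPN involved is described by a *word* of $p+O(\sqrt p)$ bits.

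We show that the programs with $n$ instructions and $d$ outputs produce at most
$$2^{(5n+d)p/3+O(\sqrt p)} \tag{3}$$
different tables of outputs on the test inputs.

*a) The words recorded.* Let $n_i$ be the number of instructions with exactly $i$ variable operands, counted with repetition. An instruction with one variable operand is *unary*. It computes $\circ(ay+b)$, with $a$ a FPN and $b$ real. It is *exposed* if its result is an output or an operand of an instruction that is not unary.

We record the wiring and the signs, in $O(1)$ bits, and the following words:

- the value of each instruction with no variable operand;
- the constant of each instruction with two variable operands;
- the multiplier $a$ of each unary instruction;
- for each exposed instruction, its value at a test input where that value has least magnitude, together with the index of this input.

The addends $b$ are not recorded. The number $n'$ of exposed instructions satisfies both $n'\le n_1$ and $n'\le2n_2+3n_3+d$. Therefore the number of words is
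$$n_0+n_1+n_2+n'\le n_0+n_1+n_2+\tfrac23n_1+\tfrac13(2n_2+3n_3+d)\le\frac{5n+d}3 .$$

*b) Recovering the outputs.* We proceed in program order and recover the test values of every instruction that is exposed or not unary. An instruction that is not unary is simply evaluated.

For an exposed instruction, follow its variable operand backwards. This gives a path $y_0,y_1,\dots,y_L$ ending at that instruction, with $y_i=\circ(a_iy_{i-1}+b_i)$. Here $y_0$ is the input or the result of an instruction that is not unary, so its values are known. Let $x^*$ be the input recorded for $y_L$, let $x$ be another test input, and put
$$\Delta_i=y_i(x)-y_i(x^*).$$
Starting from $\tilde\Delta_0=\Delta_0$, we construct numbers $\tilde\Delta_i$ such that
$$|\tilde\Delta_i-\Delta_i|\le K_i2^{-p}|\Delta_i|,\qquad K_0=0,\quad K_i=6K_{i-1}+4 .$$

Let $\mu=\max(|y_i(x)|,|y_i(x^*)|)$. The addend cancels in the difference, so $|\Delta_i-a_i\Delta_{i-1}|\le2^{1-p}\mu$. In particular $|a_i\Delta_{i-1}|\le3\mu$, and
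$$|a_i\tilde\Delta_{i-1}-\Delta_i|\le(3K_{i-1}+2)2^{-p}\mu . \tag{4}$$
We record which of two cases occurs.

- If $|\Delta_i|\ge\mu/2$, then $\tilde\Delta_i=a_i\tilde\Delta_{i-1}$ is accurate enough.
- Otherwise both values of $y_i$ exceed $\mu/2$ in magnitude, so $\Delta_i$ is a multiple of $\operatorname{ulp}(\mu)/2>2^{-p-1}\mu$. Given the exponent of $\mu$, inequality (4) leaves $O(1)$ candidates for $\Delta_i$. We record the exponent and the right candidate, and take $\tilde\Delta_i=\Delta_i$.

By the choice of $x^*$, we have $|\Delta_L|\le2|y_L(x)|$. So $y_L(x^*)+\tilde\Delta_L$ approximates the FPN $y_L(x)$ with relative error $O(2^{-p})$, and $O(1)$ more bits identify it. All these additional records take $O(\sqrt p)$ bits, which proves (3).

*c) The outputs determine the constant.* Fix an integer $k\ge1$ and $\alpha>0$, and put $\eta=2^{-\alpha p}$. Choose increasing powers of 2 as test inputs, with
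$$x_0=16,\qquad x_T=2^{kp},\qquad x_{j+1}/x_j\le2^{\alpha p/2}.$$
For large $p$, this is possible with $T$ independent of $p$.

Consider one table of outputs, with sums $v_j$ satisfying $|v_j|\le2$. Put $w_j=x_j-v_j\in[x_j/2,2x_j]$. If the table satisfies (1) for $C$, there are integers $z_j$ with $|w_j/C-z_j|\le\eta$, and $z_0$ has at most 20 possible values.

Suppose that the table also suits $C'$, with integers $z'_j$ and $z'_0=z_0$. Whenever $z_j=z'_j$, we have $|1/C-1/C'|\le2\eta/w_j$. For large $p$ it follows that
$$|z_{j+1}-z'_{j+1}|\le2\eta+2\eta\,w_{j+1}/w_j<1 .$$
By induction $z_T=z'_T$, so $|C-C'|=O(2^{-(k+\alpha)p})$. One table therefore suits a set of constants of measure $O(2^{-(k+\alpha)p})$.

If $5n+d\le3k$, then (3) shows that the constants admitting a program in precision $p$ lie in a set of measure at most $2^{-\alpha p+O(\sqrt p)}$. These measures are summable over $p$. By the Borel–Cantelli lemma, almost every $C$ lies in only finitely many of the sets. Taking the union of the exceptional null sets over $n$, $d$, $k$ and rational $\alpha$, we obtain the following theorem.

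**Theorem 6.** *For almost every $C\in(1,2)$ the following holds. Assume*

- *$k,d\ge1$ are integers and $\alpha>0$,*
- *$p$ is large enough in terms of $C$, $k$, $d$ and $\alpha$,*
- *a program with $n$ instructions and $d$ outputs reduces modulo $C$ up to $2^{kp}$ with error $2^{-\alpha p}$,*
- *its nonzero constants have exponents at most $2^{\sqrt p}$ in magnitude.*

*Then $n>(3k-d)/5$.*

In other words, one instruction buys at most about $5p/3$ binades. The proof also shows what an optimal program must look like: nearly all of it consists of pairs of unary instructions feeding an instruction with one constant.

## V. Getting Five Words from Three Instructions

Fix $m\ge3$ and put
$$t=\lfloor p/m\rfloor,\quad D=2^t,\quad \gamma=1+1/D,\quad \ell=t-\lceil\sqrt p\,\rceil,\quad Q=5m(m-2).$$
The following program has inputs $s_0,\dots,s_m$, which we call *controls*.

**Algorithm V.1 (Storage chain, $3m+1$ instructions).** Set $y_0=s_0$. For $i=1,\dots,m$, compute
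$$f_i=\circ(a_iy_{i-1}+b_i),\qquad h_i=\circ(a'_is_i+b'_i),\qquad y_i=\circ(c_if_i+h_i).$$
Return $Y=\circ(a_{m+1}y_m+b_{m+1})$.

In exact arithmetic, $Y$ would be an affine function of the controls, with only $m+2$ coefficients. We recover about $4m$ more words by making $c_if_i$ and $h_i$ partly cancel, which brings their rounding errors into the last bits of $Y$.

**Theorem 7.** *Let $p$ be large. There are $Q$ control vectors and $Q$ decoding programs of $O(1)$ instructions, depending only on $m$ and $p$, with the following property. For any list of $Q$ integers in $[0,2^\ell)$, one can choose the constants of the chain and five FPNs $K_1,\dots,K_5$ so that each decoder returns its entry of the list. The $q$-th decoder receives $K_1,\dots,K_5$ and the value of $Y$ on the $q$-th control vector.*

*Proof.* We first store $5m$ numbers $w_{i,\lambda}\in[0,1)$, where $1\le i\le m$ and $1\le\lambda\le5$.

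*a) The constants.* Put $g_0=\psi_0=1$ and, for $1\le i\le m$,
$$g_i=1+\frac{w_{i,1}}{D^2},\qquad \psi_i=g_i-\frac{w_{i,2}}{D^2},\qquad \gamma\phi_i=g_{i-1}-\frac{w_{i,3}}{D^2},$$
$$\beta_i=w_{i,5}-w_{i,4},\qquad \beta'_i=-\beta_i-w_{i,5}/D .$$
Put also $\phi_{m+1}=g_m$ and $\beta_{m+1}=0$. The constants of the chain are the roundings of
$$a_i=\frac{\phi_i}{\psi_{i-1}},\qquad a'_i=\psi_i,\qquad c_i=\frac{g_{i-1}\psi_i}{\phi_ig_i},\qquad b'_i=\beta'_i,$$
$$b_1=\beta_1,\qquad b_i=\beta_i-a_i(c_{i-1}\beta_{i-1}+\beta'_{i-1})\quad(i\ge2).$$
All of them are $O(1)$.

Ignore all roundings for a moment. A backward induction shows that $f_i$ enters $Y$ with the factor $g_{i-1}/\phi_i=\gamma+O(D^{-2})$. Likewise $h_i$ enters with the factor $g_i/\psi_i=1+O(D^{-2})$. If all controls other than $s_{i-1}$ and $s_i$ are zero, then
$$f_i=\phi_is_{i-1}+\beta_i,\qquad h_i=\psi_is_i+\beta'_i,\qquad Y=g_{i-1}s_{i-1}+g_is_i .$$

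Let hats denote the values obtained with the rounded constants but exact operations. Rounding the constants changes each factor and coefficient above by $O(2^{-p})$. Since $\gamma\beta_i+\beta'_i=-w_{i,4}/D$, we get
$$\hat Y-\gamma\hat f_i-\hat h_i=A_2s_i+A_3s_{i-1}+A_4,\qquad \hat Y-\hat f_i-\hat h_i=A_2s_i+A's_{i-1}+A_5 .$$
These coefficients do not depend on the controls, and
$$A_\lambda=\frac{w_{i,\lambda}}{D^2}+O(2^{-p})\quad(\lambda=2,3),\qquad A_\lambda=\frac{w_{i,\lambda}}{D}+O(2^{-p})\quad(\lambda=4,5). \tag{5}$$

*b) The cancellation.* Let $S\ge D^2$ be a power of 2 and put $\mu=2^{-p}S$. Take
$$s_{i-1}=-S+O(S/D^2),\qquad s_i=S+O(S/D^2),$$
and set the other controls to zero. All values are $O(S)$, so $f_i-\hat f_i$ and $h_i-\hat h_i$ are $O(\mu)$. Moreover,
$$f_i=-S/\gamma+O(S/D^2),\qquad h_i=S+O(S/D^2).$$
Both exceed $S/2$ in magnitude, so both are multiples of $\mu$.

Since $c_i=\gamma+O(D^{-2})$, the value $y_i$ and all later values are $O(S/D^2)$. Their rounding errors are $O(\mu/D^2)$. Therefore
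$$Y-\hat Y=\gamma(f_i-\hat f_i)+(h_i-\hat h_i)+O(\mu/D^2).$$
Now $\gamma f_i+h_i$ is a multiple of $\mu/D$, which gives
$$Y\equiv A_2s_i+A_3s_{i-1}+A_4+O(\mu/D^2)\pmod{\mu/D}. \tag{6}$$
We may also replace $\gamma$ by 1 at the price of an error $O(\mu/D)$. As $f_i+h_i$ is a multiple of $\mu$,
$$Y\equiv A_2s_i+A's_{i-1}+A_5+O(\mu/D)\pmod\mu . \tag{7}$$

*c) The controls.* For each $i$, $\lambda$ and integer $0\le r\le p-3t$, we choose controls and a power $\nu$ of 2 such that
$$Y/\nu\equiv2^rw_{i,\lambda}+\kappa_{i,\lambda}+O(1/D)\pmod1, \tag{8}$$
where $\kappa_{i,\lambda}$ does not depend on $r$.

For $\lambda=1$, take $s_i=1$ and all other controls zero. Then $Y=g_i+O(2^{-p})$, and (8) holds with $\nu=2^{-r}D^{-2}$ and $\kappa_{i,1}=0$. The other choices are given in the table. All its controls are FPNs meeting the conditions of b).

| $\lambda$ | $S$ | $s_{i-1}$ | $s_i$ | $\nu$ | $\kappa_{i,\lambda}$ |
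|---|---|---|---|---|---|
| 2 | $D^2$ | $-S$ | $S+2^rD\mu$ | $\mu/D$ | $((A_2-A_3)S+A_4)/\nu$ |
| 3 | $D^2$ | $-S+2^rD\mu$ | $S$ | $\mu/D$ | $((A_2-A_3)S+A_4)/\nu$ |
| 4 | $2^{p-r}$ | $-S$ | $S$ | $\mu/D$ | $(A_2-A_3)2^pD$ |
| 5 | $2^{p-r}/D$ | $-S$ | $S$ | $\mu$ | $(A_2-A')2^p$ |

Substitute the first three rows in (6) and the last row in (7), and divide by $\nu$. Besides $\kappa_{i,\lambda}$ and an error $O(1/D)$, there remains $2^rD^2A_\lambda$ for $\lambda=2,3$, and $2^rDA_\lambda$ for $\lambda=4,5$. By (5), this is $2^rw_{i,\lambda}+O(2^{r+2t-p})$, which proves (8).

*d) The decoders.* Index the given integers as $\xi_{i,\lambda,j}$, with $0\le j\le m-3$, and set
$$w_{i,\lambda}=\sum_j\xi_{i,\lambda,j}\,2^{-jt-\ell-2},\qquad K_\lambda=\sum_{i=1}^m\lfloor D(\kappa_{i,\lambda}\bmod1)\rfloor D^{-i}.$$
Each $K_\lambda$ has at most $mt\le p$ bits, so it is a FPN. Modulo 1, we have
$$2^{jt}w_{i,\lambda}\equiv\xi_{i,\lambda,j}2^{-\ell-2}+O(1/D),\qquad D^{i-1}K_\lambda\equiv\kappa_{i,\lambda}+O(1/D).$$
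Use the controls for $r=jt\le p-3t$. Since $\xi_{i,\lambda,j}2^{-\ell-2}$ lies in $[0,\frac14)$, congruence (8) gives the equality
$$\operatorname{frac}\Big(\circ\big(\operatorname{frac}(Y/\nu)-\operatorname{frac}(D^{i-1}K_\lambda)\big)\Big)=\xi_{i,\lambda,j}2^{-\ell-2}+O(1/D).$$
After multiplication by $2^{\ell+2}$, the error is $O(2^{-\sqrt p})$. Rounding to an integer by (2) then returns $\xi_{i,\lambda,j}$. ∎

The controls and decoders are expensive, but they do not depend on the stored data. They can therefore be shared among many chains, as in Lupanov's circuit constructions [11].

**Theorem 8.** *Fix $\varepsilon>0$, $\alpha>0$ and an integer $d>\alpha$. There are $K$ and $p_0$ such that the following holds. Assume*

- *$p\ge p_0$ and $E\ge1$,*
- *$C$ is any real number in $(1,2)$.*

*Then a program with $d$ outputs and at most $(3/5+\varepsilon)E/p+K$ instructions reduces modulo $C$ up to $2^E$ with error $2^{-\alpha p}$. Its nonzero constants have exponents $O(E+p)$.*

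*Proof.* Fix $m$ and $H$, to be chosen below, and use the pages of Section II with the present value of $\ell$. We need $J=\lceil E/(H\ell)\rceil$ pages. Write each page number as $P=GQ+q$ with $0\le q<Q$, and call $G$ its *group*. For each group and each of the $H+2H_0$ positions in a page, one chain stores the $Q$ digits found at that position. The program has four stages.

1. Put $\tau_0=0$, $\tau_J=1$ and $\tau_P=\theta_{PH\ell}(x)$ for $0<P<J$. This sequence is nondecreasing because $H\ell\ge5$. Exactly one difference $\tau_{P+1}-\tau_P$ equals 1, and that page $P$ serves $x$. Sums of these differences give the indicators of $G$ and of $q$, and a selection gives $2^{-PH\ell}$. This stage takes at most $8J$ instructions.
2. Select the $q$-th control vector, in $O(1)$ instructions.
3. Evaluate all chains on this vector. For each position, select $Y,K_1,\dots,K_5$ from the chain of group $G$. This takes $3m+7$ instructions per chain.
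4. For each position, run all $Q$ decoders and select the $q$-th result. This produces page $P$, and Theorem 3 completes the reduction. This stage takes $O(1)$ instructions.

As $p\to\infty$ we have $\ell=(1-o(1))p/m$, so the total is at most
$$8J+(H+2H_0)\left\lceil\frac JQ\right\rceil(3m+7)+O(1)\le(1+o(1))\frac Ep\left[\frac{8m}H+\Big(1+\frac{2H_0}H\Big)\frac{3m+7}{5(m-2)}\right]+O(1).$$
The number $H_0$ does not depend on $H$. Choosing first $m$, then $H$, and then $p_0$ large enough gives the stated count.

The constants of the chains are roundings of ratios of $O(p)$-bit integers. The thresholds and scale factors have exponents $O(E+p)$, and the remaining constants have exponents $O(p)$. ∎

For $E=kp$ and large $p$, these programs meet the exponent condition of Theorem 6. Thus, for almost every $C$, every $k$ and all sufficiently large $p$, the least number $n$ of instructions under that condition satisfies
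$$\frac{3k-d}5<n\le\Big(\frac35+\varepsilon\Big)k+K .$$

## VI. Conclusions

The range restriction of [3] can be lifted with fused-multiply-adds alone, at two very different prices. The exact remainder by $C_1$ costs $\Theta(\log(E/p))$ instructions, and neither tests nor divisions improve this order. An accurate reduction by a typical real constant costs asymptotically $\frac35E/p$ instructions. A bounded cost for all ranges requires something outside these instruction sets, such as the exponent-indexed table of Payne and Hanek.

Algorithm III.1 is short enough to be of interest in the extended formats. The construction of Section V has a large additive overhead and serves to show that $3/5$ is the true factor. Its error bound is absolute, so a relative bound also requires knowing how close a FPN can be to a multiple of $C$. The proofs have not been checked with a proof assistant.

Theorem 6 concerns almost every constant and does not establish the linear bound for $\pi$ or $\ln2$. That question remains open, as does the best factor in front of $\log_2(E/p)$ for the exact remainder, which lies between 1 and 11.
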